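\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Global inversion of large-scale Lipschitz mappings with omitted eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lipschitz mapping of $\R^n$ whose Clarke generalized differential has determinant bounded away from zero is a global homeomorphism. We ask what happens when the mapping is only Lipschitz locally and at large scales. The statement is then false, but there is a substitute in the style of Picard's theorem: the mapping is a global homeomorphism as soon as $2n-2$ nonzero real numbers never occur as eigenvalues of its generalized differential. If the differential grows subexponentially, $n-1$ numbers suffice and $n-2$ do not. By the same method we show that Chamberland's conjecture and the weak Markus--Yamabe conjecture hold for uniformly continuous mappings in every dimension.
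\end{abstract}

\maketitle

\section{Introduction}

A local diffeomorphism $f:\R^n\to\R^n$ need be neither injective nor surjective, and global inversion theorems supply further hypotheses under which it is both. The oldest is that of Hadamard \cite{Hadamard}, which requires
$$
\int_0^\infty \inf_{|x|\le t}\|df(x)^{-1}\|^{-1}\,dt=\infty .
$$
This criterion was carried over to nonsmooth mappings by John \cite{John} and Pourciau \cite{Pourciau}, and to nonsmooth mappings of Finsler manifolds by Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite{JMS} and by Gut\'u, Jaramillo and Madiedo \cite{GJM}.

It is much less clear what can be deduced from the eigenvalues of the differential. Chamberland's conjecture \cite{CM} states that $f$ is injective if they stay away from zero, and the weak Markus--Yamabe conjecture states the same if they have negative real parts. The survey of Alexandrov \cite{Alexandrov} gives the history of these problems. In the plane, Cobo, Guti\'errez and Llibre \cite{CGL} proved injectivity when no eigenvalue lies in an interval $(-\varepsilon,\varepsilon)$. In higher dimensions, Smyth and Xavier \cite{SX} found noninjective polynomial mappings with no eigenvalue in $[0,\infty)$, and the positive results known to us involve some control of the differential beyond its spectrum. Kovalev and Onninen \cite{KO} keep the angle between $v$ and $df(x)v$ away from $\pi$. Fernandes, Guti\'errez and Rabanal \cite{FGR} assume that $f$ is Lipschitz, as do Biasi, Guti\'errez and dos Santos (see the account in \cite{JMS}). For Lipschitz mappings both conjectures hold. In \cite[Section 4]{JMS} this is extended to the Clarke generalized differential, and derived from a spectral form of Hadamard's condition.

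In that derivation the eigenvalues are used only through their product, while the Lipschitz constant bounds the cofactors. This suggests a question which does not seem to have been considered. Does the spectrum contain enough information, beyond the determinant, to allow us to drop the bound on the differential and keep only its large-scale consequence
$$
|f(x)-f(y)|\le K|x-y|+K\,?
$$
Every uniformly continuous mapping satisfies such an inequality. It gives no bound on $df$ or on its inverse, so Hadamard's criterion is not available.

We show here that the answer is affirmative. For such mappings a lower bound on the Jacobian does not imply injectivity. However, it does imply global invertibility once the spectrum omits $2n-2$ nonzero real numbers, wherever they lie (Theorem \ref{picard}). When the differential grows subexponentially, the exact number needed is $n-1$. The proof is quantitative. It yields an estimate for the radius of a ball on which the inverse exists, in terms of the eigenvalues and of the oscillation of $f$ at a single scale (Theorem \ref{john}); estimates of this radius in spectral terms are asked for in \cite[Section 3]{Alexandrov}. We deduce that Corollary 4.6, Theorem 4.8 and Corollary 4.9 of \cite{JMS}, and with them the two conjectures, remain true for mappings which differ from a Lipschitz mapping by $o(|x|)$. Two points are left unsettled: the exact number of omitted values needed without a growth assumption, which lies between $n-1$ and $2n-2$, and the best exponent in Theorem \ref{decay}.

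Section 2 collects what we need about the spectrum and the degree. In Section 3 we compare the Jacobian of $f$ with that of a Lipschitz mapping at bounded distance from it; this is where the omitted eigenvalues act. Section 4 contains the inversion and injectivity theorems, together with examples showing their limits.

\section{Spectrum and degree of nonsmooth mappings}

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm. Balls and cubes are open. The letters $C$ and $c$ denote positive constants which may change from line to line.

Let $\Omega\subset\R^n$ be a connected open set and let $f:\Omega\to\R^n$ be locally Lipschitz. The \emph{Clarke generalized differential} $\partial f(x)$ is the convex hull of the limits of the sequences $df(x_i)$ with $x_i\to x$. It is compact and convex, it depends upper semicontinuously on $x$, and it contains $df(x)$ when the latter exists \cite[Section 2.6]{Clarkebook}. We say that $f$ has \emph{maximal rank} if all the matrices in all the sets $\partial f(x)$ are invertible. By Clarke's inverse function theorem \cite{Clarke1976}, $f$ is then a local homeomorphism.

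\begin{defn}
The \textbf{spectrum} $\Spec(f)$ consists of the complex eigenvalues of the matrices $A\in\partial f(x)$, $x\in\Omega$. For $t\in\R$ we put $f_t(x)=f(x)-tx$. We also write $Jf=\det df$, so that $Jf_t=\det(df-tI)$.
\end{defn}

\begin{lem}\label{sign}
If $t\in\R\setminus\Spec(f)$, then $f_t$ is a local homeomorphism, and there is $\sigma_t\in\{1,-1\}$ such that $\sigma_tJf_t>0$ almost everywhere in $\Omega$.
\end{lem}

\begin{proof}
Since $\partial f_t(x)=\partial f(x)-tI$, the mapping $f_t$ has maximal rank. The determinant has a single sign on the compact convex set $\partial f_t(x)$. By upper semicontinuity this sign is locally constant in $x$, hence constant.
\end{proof}

For $x\in\Omega$ and $r>0$, let $W_f(x,r)$ be the component of $f^{-1}(B(f(x),r))$ which contains $x$. We shall use the following standard facts.

\begin{lem}\label{cover}
Let $f:\Omega\to\R^n$ be a local homeomorphism.
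\begin{itemize}
\item[(a)] If $W_f(x,r)$ is relatively compact in $\Omega$, then $f$ maps it homeomorphically onto $B(f(x),r)$.
\item[(b)] If $\Omega=\R^n$ and $W_f(x_0,r)$ is bounded for arbitrarily large $r$, then $f$ is a global homeomorphism.
\end{itemize}
\end{lem}

\begin{proof}
(a) The set $W=W_f(x,r)$ is open, and it is closed in the preimage of the ball. So for every compact subset $E$ of the ball, $W\cap f^{-1}(E)=\overline W\cap f^{-1}(E)$ is compact. A proper local homeomorphism is a covering map, and the ball is simply connected.

(b) The sets $W_f(x_0,r)$ increase with $r$. They exhaust $\R^n$, because $f$ is bounded on each segment starting at $x_0$. Now apply (a).
\end{proof}

We recall some properties of the Brouwer degree (see \cite[Chapters 2 and 5]{FG}). Let $U$ be a cube or a ball and let $f$ be Lipschitz on $\overline U$. Then $f(\partial U)$ is a null set,
\begin{equation}\label{count}
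\deg(f,U,y)=\sum_{x\in U\cap f^{-1}(y)}\sgn Jf(x)\quad\text{for almost every }y,
\end{equation}
and for every bounded Borel function $\psi$,
\begin{equation}\label{area}
\int_U\psi(f(x))\,Jf(x)\,dx=\int_{\R^n}\psi(y)\deg(f,U,y)\,dy .
\end{equation}
Moreover, $\deg(f,U,y)=\deg(g,U,y)$ if $g$ is continuous and $|f-g|<\dist(y,g(\partial U))$ on $\partial U$. We also need Piola's identity: if the mapping $g$ and the vector field $V$ are smooth, then
\begin{equation}\label{piola}
\dv\big(\adj(dg)\,(V\circ g)\big)=\big((\dv V)\circ g\big)\,Jg .
\end{equation}

The next lemma says that values close to the image of the boundary carry little of the degree.

\begin{lem}\label{boundary}
Let $U$ be a cube of side $\ell$, let $g$ be smooth near $\overline U$ with $\|dg\|\le\Lambda$, and let $0<r\le\Lambda\ell$. If $N=\{y:\dist(y,g(\partial U))\le r\}$, then
$$
\int_N\big(1+|\deg(g,U,y)|\big)\,dy\le C\,(r/\ell)^{1/n}\,|U|,
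$$
where $C$ depends only on $n$ and $\Lambda$.
\end{lem}

\begin{proof}
Covering $\partial U$ by $C(\ell/r)^{n-1}$ sets of diameter at most $r$, we get $|N|\le Cr\ell^{n-1}$. Put $d=\deg(g,U,\cdot)$. For a smooth vector field $V$ with compact support, \eqref{area}, \eqref{piola} and the divergence theorem give
$$
\Big|\int_{\R^n} d\,\dv V\Big|\le 2n\ell^{n-1}\Lambda^{n-1}\sup|V| .
$$
So the integrable function $d$ has total variation at most $C\ell^{n-1}$. The Sobolev inequality for functions of bounded variation \cite[Section 5.6]{EG} yields $\|d\|_{L^{n/(n-1)}}\le C\ell^{n-1}$. By H\"older's inequality, the integral in the statement is at most $|N|+C\ell^{n-1}|N|^{1/n}$, and the lemma follows.
\end{proof}

\section{Mean Jacobian of large-scale Lipschitz mappings}

\begin{defn}
A mapping $f:\R^n\to\R^n$ is \textbf{large-scale Lipschitz} if
$$
\sup\{|f(x)-f(y)|:|x-y|\le1\}<\infty ,
$$
or equivalently, if $|f(x)-f(y)|\le K|x-y|+K$ for some $K$ and all $x,y$. A \textbf{model} of a mapping $f$ on an open set is a smooth mapping $g$ with $|f-g|\le1$ and $\|dg\|\le1$ on that set.
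\end{defn}

A continuous large-scale Lipschitz mapping has a model after division by a constant, as we now check.

\begin{lem}\label{model}
There is $C_0=C_0(n)\ge1$ with the following property. Let $0<R\le\infty$, let $f$ be continuous on $B(x_0,R+1)$, and suppose that $|f(x)-f(y)|\le1/C_0$ whenever $|x-y|\le1$. Then $f$ has a model on $B(x_0,R)$.
\end{lem}

\begin{proof}
Take a smooth probability density $\varphi$ supported in the unit ball and put $g=f*\varphi$. Then $|f-g|\le1/C_0$ and $dg(x)=\int(f(x-z)-f(x))\otimes\nabla\varphi(z)\,dz$. So $C_0=\max\{1,\int|\nabla\varphi|\}$ will do.
\end{proof}

In general a lower bound for $|Jf|$ says nothing about $Jg$, because $f$ may gain volume by winding many times inside small balls. Omitted eigenvalues prevent this. The reason is that $\int_PJg_t$ is a polynomial in $t$ with leading coefficient $\pm|P|$, a fact familiar from Milnor's proof of the hairy ball theorem \cite{Milnor}. On most cubes $P$, for each omitted value $t$, either this polynomial nearly vanishes at $t$ or it nearly agrees there with $\int_PJf_t$. The first alternative can occur at most $n$ times.

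\begin{prop}\label{mean1}
Let $T$ be a set of $2n-1$ real numbers containing $0$, and let $0<\mu\le1$ and $0<\delta\le\mu^n$. Let $f:\Omega\to\R^n$ be locally Lipschitz, with a model $g$ on $\Omega$. Suppose that $\Spec(f)\cap\mu T=\emptyset$ and that $|Jf|\ge\delta$ almost everywhere. Then for every positive integer $k$ and every cube $U$ of side $k^2$ with $\overline U\subset\Omega$,
$$
\sigma_0\int_UJg\ge\big(\delta-Ck^{-1/n}\big)|U|,
$$
where $C$ depends only on $n$ and $T$.
\end{prop}

\begin{proof}
Put $\theta=k^{-1/n}$ and $\Lambda=1+\max_{t\in T}|t|$. For $t\in\mu T$ we have $\|dg_t\|\le\Lambda$ and $|f_t-g_t|\le1$. Divide $U$ into $k^n$ cubes $P$ of side $k$, and consider the polynomials
$$
p_P(t)=\int_PJg_t,\qquad e_P(t)=\int_P(Jf_t-Jg_t).
$$
For $t\in\mu T$, we call $P$ \emph{$t$-good} if $f_t$ is injective on $P$, and \emph{$t$-bad} otherwise.

\smallskip
\emph{Step 1: estimates on one cube.} Fix $t\in\mu T$ and put $d_P=\sigma_t\deg(g_t,P,\cdot)$. If $\dist(y,g_t(\partial P))>1$, then $d_P(y)=\sigma_t\deg(f_t,P,y)$. By \eqref{count} and Lemma \ref{sign}, the latter function is almost everywhere nonnegative. Lemma \ref{boundary} with $r=1$ therefore bounds the negative part $d_P^-$ of $d_P$, and with \eqref{area} we obtain
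\begin{equation}\label{neg}
\int_{\R^n}d_P^-\le C\theta|P|,\qquad \sigma_t\,p_P(t)\ge-C\theta|P| .
\end{equation}
If $P$ is $t$-good, then $|\deg(f_t,P,\cdot)|\le1$ almost everywhere. The two degrees differ only within distance $1$ of $g_t(\partial P)$, so the same lemma gives
\begin{equation}\label{good}
|e_P(t)|\le C\theta|P|\qquad\text{if $P$ is $t$-good.}
\end{equation}

\smallskip
\emph{Step 2: the bad cubes.} Keep $t$ fixed, and let
$$
r=\Lambda\sqrt n\,k+3,\qquad N=\{y:\dist(y,g_t(\partial U))\le r+2\}.
$$
Suppose that $P$ is $t$-bad and $x\in P$. The set $f_t(P)$ has diameter less than $r$, so $P\subset W_{f_t}(x,r)$. By Lemma \ref{cover}(a), the connected set $W_{f_t}(x,r)$ cannot be contained in $U$. Hence it contains a point $z\in\partial U$, and $|g_t(x)-g_t(z)|\le r+2$. This shows that $g_t(\overline P)\subset N$, so $d_P$ vanishes outside $N$.

By \eqref{count} we have $\sum_Pd_P=\sigma_t\deg(g_t,U,\cdot)$ almost everywhere, the sum being over all the small cubes. Since $|d_P|=d_P+2d_P^-$, it follows that
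$$
\sum_{P\ t\text{-bad}}|p_P(t)|\le\sum_P\int_N|d_P|
\le\int_N|\deg(g_t,U,\cdot)|+2\sum_P\int_{\R^n}d_P^- .
$$
We apply Lemma \ref{boundary} to $U$, noting that $(r+2)/k^2\le C/k$, and we use \eqref{neg}. The result is
\begin{equation}\label{bad}
\sum_{P\ t\text{-bad}}|p_P(t)|\le C\theta|U| .
\end{equation}

\smallskip
\emph{Step 3: interpolation.} Call $P$ \emph{exceptional} if it is $t$-bad for $n+1$ different values $t_0,\dots,t_n\in\mu T$. The polynomial $p_P$ has degree $n$ and leading coefficient $(-1)^n|P|$. For an exceptional cube, Lagrange's formula thus gives
$$
|P|=\Big|\sum_{i=0}^n\frac{p_P(t_i)}{\prod_{j\ne i}(t_i-t_j)}\Big|\le C\mu^{-n}\sum_{i=0}^n|p_P(t_i)| .
$$
Summing over these cubes and using \eqref{bad} for each $t\in\mu T$, we see that their union $E$ satisfies $\delta|E|\le\mu^n|E|\le C\theta|U|$.

A cube $P$ which is not exceptional is $t$-good for at least $n-1$ values $t\in\mu T$. Write $e_P(t)=at^{n-1}+q(t)$, where $q$ has degree at most $n-2$. Then
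$$
|a|=\Big|\int_P\dv(f-g)\Big|\le2nk^{n-1}\le2n\theta|P| .
$$
By \eqref{good}, $|q|\le C\theta|P|$ at $n-1$ points of $\mu T$. The Lagrange coefficients which express $q(0)$ through the values at these points do not depend on $\mu$. Hence $|e_P(0)|=|q(0)|\le C\theta|P|$, and so $\sigma_0\,p_P(0)\ge(\delta-C\theta)|P|$.

We add these inequalities, and use \eqref{neg} with $t=0$ for the exceptional cubes:
$$
\sigma_0\int_UJg\ge\delta(|U|-|E|)-C\theta|U|\ge(\delta-C\theta)|U| . \qedhere
$$
\end{proof}

We say that $df$ \emph{grows subexponentially} if $e^{-\kappa|x|}\|df(x)\|$ is essentially bounded on $\R^n$ for every $\kappa>0$. In this case a different argument needs only half as many nonzero values.

\begin{prop}\label{mean2}
Let $T$ be a set of $n$ real numbers containing $0$. Let $f:\R^n\to\R^n$ be locally Lipschitz, with a model $g$ on $\R^n$. Suppose that $\Spec(f)\cap T=\emptyset$ and that $df$ grows subexponentially. Then for every cube $U$ of side $\ell\ge1$,
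$$
\Big|\int_U(Jf-Jg)\Big|\le C\ell^{n-1},
$$
where $C$ depends only on $n$ and $T$.
\end{prop}

\begin{proof}
Let $S=\{2,3,\dots,n+1\}$ and
$$
M=1+\sum_{t\in T}|Jf_t|=1+\sum_{t\in T}\sigma_tJf_t .
$$
At almost every point, $Jf_t-(-t)^n$ is a polynomial in $t$ of degree at most $n-1$, so it is determined by its values on $T$. Hence $|Jf_\tau|\le CM$ for $\tau\in S$.

For $\tau\in S$, the contraction principle shows that $g_\tau$ is a homeomorphism of $\R^n$, and clearly $|g_\tau(x)-g_\tau(y)|\ge|x-y|$. So $u_\tau=g_\tau^{-1}\circ f_\tau$ satisfies $|u_\tau(x)-x|\le1$. Let $\chi$ be a bounded Borel function with compact support. On a sufficiently large ball, $f_\tau$ and $g_\tau$ have the same degree at all points of the support of $\psi=\chi\circ g_\tau^{-1}$. Applying \eqref{area} to both mappings, we find that
$$
\int(\chi\circ u_\tau)\,Jf_\tau=\int\chi\,Jg_\tau .
$$
By dominated convergence and the growth assumption, this also holds for $\chi(x)=e^{-\kappa|x-z|}$, where $z\in\R^n$ and $0<\kappa\le1$. For both kinds of $\chi$, the function $t\mapsto\int\chi\,(Jf_t-Jg_t)$ is a polynomial of degree at most $n-1$, and its value at $\tau\in S$ is $\int(\chi-\chi\circ u_\tau)Jf_\tau$. Interpolating from $S$, we obtain
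\begin{equation}\label{weak}
\Big|\int\chi\,(Jf_t-Jg_t)\Big|\le C\sum_{\tau\in S}\int|\chi-\chi\circ u_\tau|\,M\qquad(t\in T).
\end{equation}

First take $\chi(x)=e^{-\kappa|x-z|}$, so that $|\chi-\chi\circ u_\tau|\le2\kappa\chi$. Since $|Jg_t|\le C$ for $t\in T$, \eqref{weak} and the second expression for $M$ give
$$
\int\chi M\le C\int\chi+C\kappa\int\chi M,
$$
with $C$ independent of $\kappa$ and $z$. Fix $\kappa$ with $C\kappa\le1/2$. The integral $\int\chi M$ is finite, so the last term can be absorbed. It follows that $\int_{B(z,1)}M\le C$ for every $z\in\R^n$.

Now let $\chi$ be the characteristic function of $U$. Then $\chi-\chi\circ u_\tau$ vanishes at distance greater than $1$ from $\partial U$, and the remaining points are covered by $C\ell^{n-1}$ unit balls. So \eqref{weak} with $t=0$ is the required inequality.
\end{proof}

\section{Omitted eigenvalues and global inversion}

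We first show that a lower bound for the mean Jacobian of a model gives an inverse on a ball of definite size. The idea of testing the Jacobian against a weight which concentrates near a fibre is taken from the analytic proofs of Reshetnyak's discreteness theorem (see \cite{MV,OZ}). Here the Jacobian is positive only on average, so the weight has to vary slowly.

\begin{prop}\label{ball}
There is $C_1=C_1(n)$ with the following property. Let $f:\Omega\to\R^n$ be a local homeomorphism with a model $g$ on $B(x_0,R)\subset\Omega$. Let $0<\delta\le1$, $\ell\ge1$ and $\sigma\in\{1,-1\}$, and suppose that $\sigma\int_UJg\ge\delta|U|$ for every cube $U$ of side $\ell$ with $\overline U\subset B(x_0,R)$. If
$$
C_1\ell/\delta\le r\le\delta^{2n-1}R/C_1,
$$
then $W_f(x_0,r)\subset B(x_0,R/4)$.
\end{prop}

\begin{proof}
We may assume that $x_0=f(x_0)=0$. The constants $C$ and $c$ below depend only on $n$, and not on $C_1$. Taking $C_1$ large, we have $1\le\ell\le r\le R/8$ and $\ell\sqrt n<R/2$. Put $\beta=n-\frac12$ and
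$$
\rho=(r^2+|g|^2)^{1/2},\qquad V(y)=\frac{y}{(r^2+|y|^2)^{\beta/2}},\qquad \chi(x)=\max\Big\{0,1-\frac{2|x|}R\Big\}.
$$
Let $w=(\dv V)\circ g=\frac12\rho^{-\beta}+\beta r^2\rho^{-\beta-2}$. Since $\rho\ge r$ and $|\nabla\rho|\le1$,
$$
\tfrac12\rho^{-\beta}\le w\le n\rho^{-\beta},\qquad|\nabla w|\le Cw/r,\qquad|V\circ g|\le\rho^{1-\beta}.
$$
Let $\psi=\chi^\beta w$. Integration by parts in \eqref{piola} gives
\begin{equation}\label{upper}
\Big|\int\psi\,Jg\Big|\le\frac CR\int(\chi/\rho)^{\beta-1}.
\end{equation}

To bound the same integral from below, take a grid of cubes $U$ of side $\ell$, and let $\psi_U\ge0$ be the mean of $\psi$ on $U$. The cubes which meet the support of $\psi$ have their closures in $B(0,R)$. On each of them, the hypothesis, the bound $|\sigma Jg-\delta|\le2$ and Poincar\'e's inequality yield
$$
\int_U\psi\,(\sigma Jg-\delta)\ge\int_U(\psi-\psi_U)(\sigma Jg-\delta)\ge-C\ell\int_U|\nabla\psi| .
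$$
Moreover, as $\ell\le\rho$,
$$
\ell\,|\nabla\psi|\le\frac{C\ell}r\,\psi+\frac{C\ell}R\,\chi^{\beta-1}w\le\frac{C\delta}{C_1}\,\psi+\frac CR\,(\chi/\rho)^{\beta-1}.
$$
We sum over the cubes and use \eqref{upper}. For $C_1$ large this gives $\delta\int\psi\le CR^{-1}\int(\chi/\rho)^{\beta-1}$. Put $Z=\int(\chi/\rho)^\beta$. By H\"older's inequality, $\delta Z\le CR^{-1}Z^{1-1/\beta}R^{n/\beta}$, that is,
\begin{equation}\label{Z}
Z\le C\delta^{-\beta}R^{1/2}.
\end{equation}

Suppose that $W_f(0,r)$ is not contained in $B(0,R/4)$. Being connected, it contains a point $x_j$ with $|x_j|=2jr$ for each integer $j$ with $0\le j\le R/(8r)$. The balls $B(x_j,r)$ are disjoint, and there are at least $R/(8r)$ of them. On each one we have $\chi\ge1/4$ and $|g|\le|f(x_j)|+1+r\le3r$. Therefore
$$
Z\ge c\,(R/r)\,r^{n-\beta}=cRr^{-1/2}.
$$
Together with \eqref{Z}, this gives $R/r\le C\delta^{1-2n}$, which is false if $C_1>C$.
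\end{proof}

We can now prove the main theorem.

\begin{thm}\label{picard}
Let $f:\R^n\to\R^n$ be locally Lipschitz, large-scale Lipschitz and of maximal rank, with $|Jf|\ge\delta>0$ almost everywhere. Assume that one of the following conditions holds:
\begin{itemize}
\item[(a)] $\Spec(f)$ omits $2n-2$ nonzero real numbers;
\item[(b)] $\Spec(f)$ omits $n-1$ nonzero real numbers, and $df$ grows subexponentially.
\end{itemize}
Then $f$ is a global homeomorphism, and $f^{-1}$ is large-scale Lipschitz.
\end{thm}

\begin{proof}
Dividing $f$ by a constant and decreasing $\delta$, we may assume by Lemma \ref{model} that $f$ has a model $g$ on $\R^n$ and that $\delta\le1$. Let $T$ consist of $0$ and the given omitted numbers. We use Proposition \ref{mean1} with $\mu=1$ in case (a), and Proposition \ref{mean2} in case (b). In both cases there is $\ell\ge1$ such that $\sigma_0\int_UJg\ge\frac\delta2|U|$ for every cube $U$ of side $\ell$.

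By Proposition \ref{ball}, there are constants $r_0$ and $L$ such that $W_f(x,r)\subset B(x,Lr)$ for all $x\in\R^n$ and all $r\ge r_0$. Lemma \ref{cover}(b) shows that $f$ is a global homeomorphism. Then $W_f(x,r)=f^{-1}(B(f(x),r))$, and the last assertion follows.
\end{proof}

Thus, if a mapping as in the first sentence of the theorem is not a global homeomorphism, then every nonzero real number, with at most $2n-3$ exceptions, is an eigenvalue. The next example shows that the number $n-1$ in (b) is exact. In particular, the bound on the Jacobian is not sufficient by itself in any dimension $n\ge2$.

\begin{exa}\label{sharp}
\emph{Given nonzero real numbers $t_1,\dots,t_{n-2}$, there is a smooth noninjective mapping $f:\R^n\to\R^n$, at bounded distance from a linear mapping, such that $|Jf|\ge1$, $df$ has polynomial growth, and no $t_i$ belongs to $\Spec(f)$.}

We map the plane into a plane with slits, preserving area, and then coil up the strips between the slits. Let $H(\xi,\eta)=\eta-\sin^2\xi\,\sin\eta$ and $X=(H_\eta,-H_\xi)$. The field $X$ is bounded and divergence free. Let $\tau\mapsto\Phi(\tau,s)$ be its trajectory through $\Phi(0,s)=(0,s)$. Since $X(0,s)=(1,0)$ and $H(0,s)=s$, we have
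$$
J\Phi=1,\qquad H(\Phi(\tau,s))=s,\qquad|\Phi_2(\tau,s)-s|\le1 .
$$
On the line $\eta=2\pi j$, $j\in\mathbb Z$, we have $H=2\pi j$ and $X=(\cos^2\xi,0)$. So the only values of $\Phi$ on this line are the points $\Phi(\tau,2\pi j)=(\arctan\tau,2\pi j)$. Hence $\Phi$ avoids the closed set $\Sigma=\{|\xi|\ge\pi/2,\ \eta\in2\pi\mathbb Z\}$.

Let us check that $d\Phi$ has polynomial growth. The derivative $\partial_\tau\Phi=X\circ\Phi$ is bounded. We have
$$
H_\eta=\cos^2\xi+\sin^2\xi\,(1-\cos\eta)\ge\tfrac12(\cos^2\xi+\sin^2\eta),
$$
and each second derivative of $H$ is bounded by $2|\cos\xi|$ or by $2|\sin\eta|$. So $\|dX\|\le C|X|^{1/2}$. Along one of our trajectories, $v=|X|$ satisfies $v(0)=1$ and $|v'|\le Cv^{3/2}$, whence $v\ge c(1+|\tau|)^{-2}$. The vector $Y=\partial_s\Phi$ satisfies $\nabla H\cdot Y=1$, so $Y=v^{-2}\nabla H+bX$ for a function $b$ with $b(0)=0$. Both $Y$ and $X$ solve the variational equation $Y'=dX\,Y$. Hence
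$$
b'X=v^{-2}\,dX\,\nabla H-(v^{-2}\nabla H)',
$$
which gives $|b'|\le Cv^{-2}$. Consequently $|Y|\le C(1+|\tau|)^5$.

Next choose a smooth periodic plane curve $\gamma$ of unit speed, with curvature at most $1/(4\pi)$ in absolute value, such that $\gamma(\xi)=(\xi,0)$ for $|\xi|\le2$. Let $\nu$ be $\gamma'$ rotated by $\pi/2$, and put
$$
G(\xi,\eta)=(0,2\pi j)+\gamma(\xi)+(\eta-2\pi j)\,\nu(\xi)\qquad\text{for }2\pi j\le\eta<2\pi(j+1).
$$
This mapping is the identity for $|\xi|\le2$, so it is smooth outside $\Sigma$. There $dG$ is bounded and $JG\ge1/2$. Also, $G(\xi,\eta)-(0,\eta)$ is bounded. For $m\ge2$, define
$$
\phi(\tau,s)=G(\Phi(\tau,ms)).
$$
Then $\phi$ is smooth, $J\phi\ge m/2$, $\phi(\tau,s)-(0,ms)$ is bounded, and $d\phi$ has polynomial growth. Furthermore $|\partial_\tau\phi|\le C_2$, with $C_2$ independent of $m$. On the line $\eta=\pi$ we have $X=(1+\sin^2\xi,0)$, so $\Phi(\cdot,\pi)$ runs through this whole line. As $G(\cdot,\pi)$ is periodic, $\phi$ is not injective.

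For $n=2$ we take $f=\phi$. For $n\ge3$, choose $m>2C_2\max|t_i|$, write $q(t)=t\prod_i(t-t_i)=t^{n-1}+\sum_{j=1}^{n-2}a_jt^j$, and put
$$
f(x)=\Big(x_2,\dots,x_{n-1},\ \phi_1(x_1,x_n)-\sum_{j=1}^{n-2}a_jx_{j+1},\ \phi_2(x_1,x_n)\Big).
$$
Then $|Jf|=J\phi$, and only the assertion about the spectrum remains to be checked. If $df(x)z=tz$ with $z\ne0$, then $z_j=t^{j-1}z_1$ for $j\le n-1$. Hence $(z_1,z_n)\ne0$, and $d\phi$ sends this vector to $(q(t)z_1,tz_n)$. For $t=t_i$ it would follow that $d\phi-\operatorname{diag}(0,t_i)$ is singular. But the determinant of this matrix is $J\phi-t_i\,\partial_\tau\phi_1\ge m/2-C_2|t_i|>0$.
\end{exa}

When the spectrum avoids a disc about the origin, our estimates give a local statement. It is a spectral counterpart of John's estimate \cite{John} for the radius of a ball on which the inverse exists.

\begin{thm}\label{john}
There is $c_0=c_0(n)>0$ with the following property. Let $f:\Omega\to\R^n$ be locally Lipschitz and of maximal rank, let $B=B(x_0,R)\subset\Omega$, and let
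$$
0<\mu\le K,\qquad 0<h\le c_0(\mu/K)^{4n^2}R .
$$
Suppose that $|\lambda|\ge\mu$ for every $\lambda\in\Spec(f|_B)$, and that $|f(x)-f(y)|\le Kh$ for all $x,y\in B$ with $|x-y|\le h$. Put $r=c_0(\mu/K)^{2n^2-n}KR$. Then $W_f(x_0,r)\subset B(x_0,R/4)$, and $f$ maps this set homeomorphically onto $B(f(x_0),r)$.
\end{thm}

\begin{proof}
Consider $F(x)=f(x_0+hx)/(C_0Kh)$, and put
$$
R'=R/(2h),\qquad\mu'=\mu/(C_0K),\qquad\delta=(\mu')^n .
$$
For $c_0\le1/2$ we have $R'+1\le R/h$, so $F$ has a model $g$ on $B(0,R')$ by Lemma \ref{model}. On this ball the spectrum of $F$ avoids $\{|z|<\mu'\}$, and hence $|JF|\ge\delta$ almost everywhere.

We apply Proposition \ref{mean1} with $T=\{j/n:j\in\mathbb Z,\ |j|\le n-1\}$, and with the least $k$ for which its error term $Ck^{-1/n}$ is at most $\delta/2$. We find that the mean of $\sigma_0Jg$ is at least $\delta/2$ on cubes of side $\ell=k^2\le C\delta^{-2n}$. Proposition \ref{ball} applies with the radius $r'=(\delta/2)^{2n-1}R'/C_1$ provided that $r'\ge2C_1\ell/\delta$. This is the case if $R'\ge C\delta^{-4n}$, and so it is the case if $c_0$ is small. Thus $W_F(0,r')\subset B(0,R'/4)$. For small $c_0$ we also have $r\le C_0Khr'$, so $W_f(x_0,r)\subset B(x_0,R/8)$. Lemma \ref{cover}(a) completes the proof.
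\end{proof}

We may now let the eigenvalues decay and the oscillation grow. For a locally Lipschitz mapping $f:\R^n\to\R^n$ and $t>0$, put
\begin{align*}
\mu(t)&=\inf\{|\lambda|:\lambda\in\Spec(f|_{B(0,t)})\},\\
\omega(t)&=\sup\{|f(x)-f(y)|:x,y\in B(0,t),\ |x-y|\le1\}.
\end{align*}

\begin{thm}\label{decay}
Let $f:\R^n\to\R^n$ be locally Lipschitz and of maximal rank. If
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\ t\,\Big(\frac{\mu(t)}{\omega(t)}\Big)^{4n^2}=\infty,
\end{equation}
then $f$ is a global homeomorphism. In particular, this is so if $\int_1^\infty(\mu(t)/\omega(t))^q\,dt=\infty$ for some $q>4n^2$.
\end{thm}

\begin{proof}
Let $K(t)=\max\{\mu(t),\omega(t)\}$. By \eqref{limsup}, there are $R_j\to\infty$ such that $A_j=R_j(\mu(R_j)/K(R_j))^{4n^2}$ tends to infinity. For large $j$, Theorem \ref{john} applies to $B(0,R_j)$ with $h=1$. It shows that $W_f(0,r_j)$ is bounded for some $r_j\ge c_0\,\omega(1)A_j$. Since $f$ is locally injective, $\omega(1)>0$, and Lemma \ref{cover}(b) applies. If \eqref{limsup} fails, then $\mu(t)/\omega(t)=O(t^{-1/(4n^2)})$, so the integral converges for every $q>4n^2$.
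\end{proof}

\begin{rem}
For Lipschitz mappings, \cite[Theorem 4.5]{JMS} needs only the weaker condition $\int_0^\infty\mu(t)^n\,dt=\infty$. We do not know whether this condition suffices for large-scale Lipschitz mappings. It does if $f$ is also known to be injective. Indeed, an unbounded set $W_f(0,r)$ would contain points $x_j$ with $|x_j|=2j$. The sets $f(B(x_j,1))$ would be disjoint and would lie in a fixed ball. Their measures are at least $c\,\mu(2j+1)^n$, which is impossible.

The exponent in \eqref{limsup} cannot be replaced by any positive $q<n$. To see this, take $1<\alpha<n/q$ and a function $\varphi$ with $\varphi'(u)=(1+u^2)^{-\alpha/2}$. The mapping $(x_2,\dots,x_n,\varphi(x_1))$ is Lipschitz and not surjective, and it has $\mu(t)^n=\varphi'(t)$.
\end{rem}

For a fixed gap in the spectrum we obtain the following extension of \cite[Corollary 4.6]{JMS}. A uniformly continuous mapping satisfies both (i) and (ii), so the corollary contains Chamberland's conjecture for such mappings.

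\begin{cor}\label{gap}
Let $f:\R^n\to\R^n$ be locally Lipschitz, and assume that one of the following conditions holds:
\begin{itemize}
\item[(i)] $|f(x)-g(x)|=o(|x|)$ as $x\to\infty$, for some Lipschitz mapping $g$;
\item[(ii)] $\omega(t)=o(t^{1/(4n^2)})$ as $t\to\infty$.
\end{itemize}
If $\Spec(f)\cap\{z\in\C:|z|<\varepsilon\}=\emptyset$ for some $\varepsilon>0$, then $f$ is a global homeomorphism.
\end{cor}

\begin{proof}
Case (ii) is contained in Theorem \ref{decay}. In case (i), fix $K\ge\varepsilon$ greater than the Lipschitz constant of $g$, and put $h=c_0(\varepsilon/K)^{4n^2}R$. For all large $R$ we have $|f(x)-f(y)|\le Kh$ whenever $x,y\in B(0,R)$ and $|x-y|\le h$. By Theorem \ref{john}, $W_f(0,r)$ is bounded for a radius $r$ proportional to $R$. Lemma \ref{cover}(b) finishes the proof.
\end{proof}

In (i), $o(|x|)$ cannot be replaced by $O(|x|)$. A mapping with a gap in its spectrum and a half-plane as its image can be obtained by rotating the one in \cite[formula (4)]{Alexandrov}, but it grows exponentially. The following one grows linearly.

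\begin{exa}
On the half-plane $\Pi=\{(u,v):v>0\}$, put $a=(u^2+v^{-2})^{1/2}$, $b=(a^2+v^2)^{1/2}$ and $Q(u,v)=(a-v,\ uv/b)$. Then
$$
dQ=\begin{pmatrix}u/a&-1-v^{-3}/a\\[2pt] v(v^2+v^{-2})/b^3&u(u^2+2v^{-2})/b^3\end{pmatrix},
$$
so $JQ>0$. The diagonal entries are bounded in absolute value by $1$ and $2$, and the other two by $1+v^{-2}$ and $\min\{1,v^2\}$. Hence $|\operatorname{tr}dQ|\le3$ and $JQ\le4$, and the eigenvalues of $dQ$ have modulus at most $4$.

We claim that $|Q|\ge b/9-2$. If $v\le1$, then $Q_1\ge b-2$. If $v\ge1$, then either $|Q_1|\ge b/4$, or else $a,v\ge b/3$ and $|Q_2|\ge(a-1)/3\ge b/9-1$. The sets $\{b\le C\}$ are compact in $\Pi$, so $Q$ is proper, and hence it is a diffeomorphism onto $\R^2$. The mapping $f=Q^{-1}$ satisfies $|f(x)|\le9|x|+18$, and its spectrum avoids $\{|z|<1/4\}$, but its image is $\Pi$. Its product with an identity mapping gives an example for every $n\ge2$.
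\end{exa}

We conclude with the injectivity results. The passage from $f_t$ to $f$ is the device used in \cite{FGR} and in \cite[Lemma 4.7]{JMS}.

\begin{thm}\label{discs}
Let $f:\R^n\to\R^n$ be a locally Lipschitz mapping of maximal rank which satisfies condition {\rm(i)} or {\rm(ii)} of Corollary \ref{gap}. Suppose that there are real numbers $t_k\to0$, none of which lies in the closure of $\Spec(f)$. Then $f$ is injective.
\end{thm}

\begin{proof}
Each $f_{t_k}$ satisfies the same condition (i) or (ii) as $f$, and its spectrum avoids a disc about the origin. By Corollary \ref{gap}, it is injective. Suppose that $f(x_1)=f(x_2)=y$ with $x_1\ne x_2$. Choose disjoint balls $U_1,U_2$ centered at these points such that $f$ is injective on each $\overline{U_i}$. Then $\deg(f,U_i,y)=\pm1$, and so $\deg(f_{t_k},U_i,y)\ne0$ for large $k$. Thus $f_{t_k}$ takes the value $y$ in both balls, a contradiction.
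\end{proof}

Taking $t_k=1/k$, we obtain the weak Markus--Yamabe conjecture for our class of mappings.

\begin{cor}
Let $f:\R^n\to\R^n$ be a locally Lipschitz mapping which is uniformly continuous or, more generally, satisfies condition {\rm(i)} or {\rm(ii)} of Corollary \ref{gap}. If every element of $\Spec(f)$ has negative real part, then $f$ is injective.
\end{cor}

\end{document}
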